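# A Nearly Tight Flow-Cut Gap for D-Super-Separators of Singleton Setpairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A d-super-separator for $k$ pairs of vertices in a causal graph is a set of non-terminal vertices that contains a d-separator for each pair. Its cost is bounded below by the value of a multicommodity flow in which each pair is routed in the moral graph of its ancestors. Atherton, Ruths and Vetta showed that the optimal cost and the optimal flow differ by a factor $O(\log^2 k)$ when these moral graphs are nested. We determine the worst-case ratio, up to a triply logarithmic factor, for every degree of nesting. Suppose that the ancestor sets of the pairs can be partitioned into $w$ chains, and let $\kappa=k/w+16$. On the positive side, we give a polynomial time algorithm whose output costs $O(w\log\kappa\log\log\kappa)$ times the flow value. On the negative side, for all $1\le w\le k$, we construct instances in which every d-super-separator costs $\Omega(w\log\kappa\log\log\kappa/\log\log\log\kappa)$ times the flow value. In particular, the logarithmic max-flow min-multicut theorem for one undirected graph does not extend to vertex cuts in a nested sequence of undirected graphs.

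## 1 Introduction

A causal graph tells us which variables must be measured in order to answer a statistical question. Typically the variables must form a *d-separator*: a set whose conditioning makes two given variables independent in every distribution consistent with the graph [8]. For one pair of variables, a cheapest d-separator is a minimum vertex cut in an auxiliary undirected graph [7, 11]. Thus its cost equals the value of a maximum flow.

An expensive study is rarely designed for one question, however. This led Atherton, Ruths and Vetta [2] to introduce *d-super-separators*. Given pairs $(x_1,y_1),\dots,(x_k,y_k)$, these are the sets that contain a d-separator for every pair. A variable is paid for once, no matter how many pairs use it. The natural lower bound on the cost is now a multicommodity flow, but each commodity has a graph of its own. The main technical step in [2] extends the ball-growing method of Garg, Vazirani and Yannakakis [6] from one graph to a nested sequence of graphs. In the process the guarantee weakens from $O(\log k)$ to $O(\log^2k)$.

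How much of the max-flow min-cut theorem survives for multiple pairs? In particular, are nested graphs really harder to cut than a single graph? We show that they are, and that the additional factor is $(\log\log k)^{1-o(1)}$. We also show how the gap grows as the nesting is relaxed, until it reaches $\Theta(k)$.

### 1.1 Overview of the Paper

In Section 2 we present the linear program, state the main theorem and relate it to earlier work. Section 3 gives the approximation algorithm, which adapts a technique of Seymour [10].

Our main contribution is the lower bound, and it occupies the rest of the paper. In Section 4 we convert a hard sequence of nested graphs into a hard causal graph. In Section 5 we prove a perimeter inequality for a box whose coordinates are indexed by a tree. It says that the cuts required at different levels of the tree cannot share much of their surface. In Section 6 we use this inequality to build the nested graphs.

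Two limitations should be stated at the outset. A factor $\log\log\log\kappa$ remains between our bounds. Moreover, the lower bound concerns the linear program; it is not a computational hardness result.

### 1.2 Graph Theoretic Notation

We are given a directed acyclic graph $G$, a cost $c_v\ge0$ for each vertex, and $k$ singleton setpairs $(x_i,y_i)$. The vertices $x_i$ and $y_i$ are the *terminals*. As in the linear program of [2], no terminal may be selected. We write $c(Z)=\sum_{v\in Z}c_v$, and $I(P)$ for the set of internal vertices of a path $P$. Every vertex is its own ancestor and its own descendant.

An internal vertex of a path in $G$ is a *collider* if both of its arcs on the path point into it. A set $Z$ *d-separates* $x$ and $y$ if every $x$–$y$ path has an internal non-collider in $Z$, or has a collider with no descendant in $Z$. A set $Z$ of non-terminals is a *d-super-separator* if, for each $i$, some subset of $Z$ d-separates $x_i$ and $y_i$. We consider only instances in which such a set exists, and we denote its minimum cost by OPT.

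The symbols $\log$ and $\ln$ denote binary and natural logarithms, and $z_+=\max(z,0)$.

## 2 D-Super-Separators, Flows and Cuts

### 2.1 The Linear Program

Let $A_i$ be the set of ancestors of $\{x_i,y_i\}$. The *moral graph* $\mathcal G_i$ is the undirected graph on $A_i$ in which two vertices are adjacent if they are joined by an arc or have a common child in $A_i$. We use the following classical result.

**Theorem 1** [7, 11] *If $Z$ d-separates $x_i$ and $y_i$ then so does $Z\cap A_i$. A subset of $A_i\setminus\{x_i,y_i\}$ d-separates $x_i$ and $y_i$ if and only if it me                                                                                      ets every $x_i$–$y_i$ path in $\mathcal G_i$.*

So a set of non-terminals is a d-super-separator exactly when it meets every $x_i$–$y_i$ path in $\mathcal G_i$, for every $i$. This gives the relaxation

$$
\begin{aligned}
\min\ & \textstyle\sum_v c_vd_v\\
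& \textstyle\sum_{v\in I(P)}d_v\ge1 &&\text{for all } i \text{ and all } x_i\text{–}y_i \text{ paths } P \text{ in }\mathcal G_i,\\
& d_v=0 &&\text{for all terminals } v,\\
& d_v\ge0 &&\text{for all } v.
\end{aligned}
$$

Let LP be its value. It can be computed in polynomial time, using shortest paths for separation. By duality, LP is the maximum total flow when commodity $i$ travels in $\mathcal G_i$ and each non-terminal $v$ has capacity $c_v$, shared by all the commodities.

### 2.2 The Width of an Instance

The *width* of an instance is the least number of chains, under inclusion, into which $A_1,\dots,A_k$ can be partitioned. Equal sets may lie in the same chain. An optimal partition can be found by bipartite matching. Note that $A_i\subseteq A_j$ implies $\mathcal G_i\subseteq\mathcal G_j$, so the moral graphs of an instance of width one are nested.

We remark that nested graphs are obtained in [2] by using initial segments of an acyclic ordering in place of the $A_i$. But a d-separator need not be a cut in the moral graph of a set larger than $A_i$. For example, the empty set d-separates $x$ and $y$ in $x\to a\leftarrow b\to y$, yet it is not a cut once $a$ is included. We therefore treat nesting as a hypothesis on the instance.

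Let $\gamma(k,w)$ be the supremum of OPT/LP over instances with at most $k$ singleton setpairs, width at most $w$, and $\mathrm{LP}>0$. Here is our main result.

**Theorem 2** *There are absolute constants $c_1,c_2>0$ such that, for all integers $1\le w\le k$ and for $\kappa=k/w+16$,*
$$c_1\, w\,\frac{\log\kappa\,\log\log\kappa}{\log\log\log\kappa}\ \le\ \gamma(k,w)\ \le\ c_2\,w\log\kappa\,\log\log\kappa .$$
*A d-super-separator achieving the upper bound can be found in polynomial time.*

Let's compare this with other cut problems. For multicut in a single undirected graph the flow-cut gap is $\Theta(\log k)$ [6]. The resulting $\Omega(\log k)$ is the best lower bound for width one that we know of in the literature.

An additional $\log\log$ factor is familiar in upper bounds. It appears in Seymour's theorem on directed cycles [10] and in its algorithmic versions [5]. Ailon and Charikar [1] and Cohen-Addad et al. [4] use the same technique to obtain $O(\log n\log\log n)$-approximations for weighted ultrametric fitting on $n$ points. Those problems involve nested edge cuts and are the closest relatives of ours. The factor also occurs for directed low-diameter decompositions [3].

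Theorem 2 shows that, for nested vertex cuts, this factor is necessary up to a $\log\log\log k$ term. Consequently, no rounding of the linear program can recover the $O(\log k)$ guarantee of [6].

## 3 An Approximation Algorithm

In this section we prove the upper bound. We keep two features of the algorithm in [2]: the largest moral graph is treated first, and we cut around the terminal with the smaller ball. The radius is chosen by Seymour's rule [10, 5].

**Lemma 1** *Suppose that $k'$ of the setpairs have nested ancestor sets. In polynomial time we can find a d-super-separator for these setpairs of cost $O(\ln(3k')\cdot\ln\log(3k'))\cdot\mathrm{LP}$.*

**Proof:** Let $\mathbf d$ be an optimal solution to the linear program. If $\mathrm{LP}=0$, select every vertex with $d_v>0$. Otherwise, number the setpairs so that $\mathcal G_1\supseteq\dots\supseteq\mathcal G_{k'}$. Give each of their terminals *volume* $\nu=\mathrm{LP}/k'$, and give every other vertex volume $c_vd_v$. The total volume is at most $3k'\nu$.

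Start with $Z=\emptyset$ and consider $i=1,\dots,k'$ in turn. The potential $\Phi$ is the sum of $\varphi(\mathrm{vol}(U))$ over the components $U$ of the current graph $\mathcal G_i-Z$, where $\varphi(z)=z(\ln(z/\nu))_+$. Since $\varphi(z)/z$ is non-decreasing, deleting vertices or edges never increases $\Phi$. Initially $\Phi\le3\ln(3k')\cdot\mathrm{LP}$.

Suppose that $x_i$ and $y_i$ lie in the same component $U$, and let $M=\mathrm{vol}(U)$. Take $z\in\{x_i,y_i\}$. Let $\mathrm{dist}(v)$ be the least total $\mathbf d$-value of the internal vertices of a $z$–$v$ path in $U$. For $0\le r<\frac12$, define
$$B(r)=\{v:\mathrm{dist}(v)+d_v\le r\},\qquad \Gamma(r)=\{v:\mathrm{dist}(v)\le r<\mathrm{dist}(v)+d_v\},$$
$$a(r)=\mathrm{vol}(B(r))+\sum_{v\in\Gamma(r)}c_v\,(r-\mathrm{dist}(v)).$$
The set $\Gamma(r)$ contains no terminal and separates $B(r)$ from the rest of $U$. In particular it separates $x_i$ from $y_i$. The function $a(r)$ is at least $\nu$, is non-decreasing, and is piecewise linear with slope $c(\Gamma(r))$.

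Every $x_i$–$y_i$ path has length at least one, so the functions $a(r)$ for the two choices of $z$ sum to at most $M$. Choose $z$ so that $a(r)\le M/2$ for all $r<\frac12$. Then $\ln\ln(M/a(r))$ stays between $\ln\ln2$ and $\ln\ln(3k')$. By considering its derivative, we find a radius $r$ with
$$c(\Gamma(r))\ \le\ \alpha\cdot a(r)\ln\frac M{a(r)},\qquad\text{where }\alpha=2\ln\log(3k').$$

Add $\Gamma(r)$ to $Z$. The two remaining parts of $U$ have volumes at most $a(r)$ and $M-a(r)$. Hence $\Phi$ falls by at least
$$\varphi(M)-\varphi(a(r))-\varphi(M-a(r))\ \ge\ a(r)\ln\frac M{a(r)}.$$
So the total cost is at most $\alpha$ times the initial potential. In each step there are only linearly many distinct sets $\Gamma(r)$, and it suffices to take one whose ratio of cost to potential decrease is within a factor two of the best. □

Now partition the setpairs into $w$ chains, of sizes $k_1,\dots,k_w$, and take the union of the sets given by Lemma 1. Its cost is
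$$O\Big(\sum_j\log(k_j+16)\log\log(k_j+16)\Big)\cdot\mathrm{LP}.$$
The function $\log z\log\log z$ is concave for $z\ge16$. The upper bound in Theorem 2 follows.

## 4 From Nested Graphs to Causal Graphs

We turn to the lower bound, and first reduce it to a question about undirected graphs.

A *system* consists of a vertex set $V$ with costs summing to one, graphs $H_1\subseteq\dots\subseteq H_{k_0}$ on $V$, and a *demand* $(R_i,S_i)$ for each $i$, where $R_i$ and $S_i$ are cliques of $H_i$. A *cut* is a vertex set that meets every $R_i$–$S_i$ path in $H_i$, for every $i$. It may do so at an endpoint. We have an *$(\epsilon,\Lambda)$-system* if all these paths have at least $\Lambda$ vertices and every cut costs at least $\epsilon$.

Such a system has gap at least $\epsilon\Lambda$. The next lemma realizes this gap in a causal graph and multiplies it by the width. The product it uses is in the spirit of the grid of Saks, Samorodnitsky and Zosin [9].

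**Lemma 2** *Given an $(\epsilon,\Lambda)$-system with $k_0$ demands and a positive integer $w\le1/\epsilon$, we have $\gamma(wk_0,w)\ge w\epsilon\Lambda/2$.*

**Proof:** The causal graph has a *source* for each $a=(a_1,\dots,a_w)\in V^w$, of cost $\prod_jc_{a_j}$. For $j\le w$ and $i\le k_0$, let $H_{j,i}$ be the graph that joins distinct sources $a$ and $b$ when $a_j$ and $b_j$ are equal or are adjacent in $H_i$. Let $R_{j,i}=\{a:a_j\in R_i\}$ and $S_{j,i}=\{a:a_j\in S_i\}$. Both are cliques of $H_{j,i}$.

For each $(j,i)$ we add a setpair $(x_{j,i},y_{j,i})$ and some *helpers*, which are vertices of cost zero.

(i) There is a helper $g_{j,i}$. Each edge of $H_{j,i}$ has its own helper, whose parents are the ends of the edge and whose child is $g_{j,i}$.

(ii) The parents of $x_{j,i}$ are $g_{j,i}$ and the sources in $R_{j,i}$. The parents of $y_{j,i}$ are the sources in $S_{j,i}$.

(iii) If $i<k_0$, then each of $x_{j,i}$ and $y_{j,i}$ has a directed path of length two to $g_{j,i+1}$, through its own new helper.

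This graph is acyclic. By (iii), the ancestor sets with the same $j$ form a chain, so the width is at most $w$.

Delete the helpers from the moral graph of $(x_{j,i},y_{j,i})$. Apart from isolated sources, what remains is $H_{j,i}$ together with the terminals $x_{j,i'}$ and $y_{j,i'}$ for $i'\le i$. The neighbourhoods of these terminals are the cliques $R_{j,i'}$ and $S_{j,i'}$. Hence a path can bypass any terminal that is internal to it. Projecting to coordinate $j$, we see that every $x_{j,i}$–$y_{j,i}$ path in the moral graph contains a helper or at least $\Lambda$ sources. Set $d_v=1$ on helpers and $d_v=1/\Lambda$ on sources. This shows that $\mathrm{LP}\le1/\Lambda$.

On the other hand, take a d-super-separator $Z$. Let $Q_j\subseteq V$ consist of the $j$th coordinates of the sources outside $Z$. An $R_i$–$S_i$ path of $H_i$ inside $Q_j$ would lift to an $x_{j,i}$–$y_{j,i}$ path avoiding $Z$. Thus $V\setminus Q_j$ is a cut, and $c(Q_j)\le1-\epsilon$. Every source outside $Z$ lies in $Q_1\times\dots\times Q_w$. Therefore $c(Z)\ge1-(1-\epsilon)^w\ge w\epsilon/2$. □

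## 5 A Perimeter Inequality

Nesting imposes deadlines. Suppose that vertices are vectors, and that the larger graphs of the sequence allow the later coordinates to change freely. Then the components left by a cut in such a graph are determined by the earlier coordinates alone. In this section we measure what such deadlines cost, in a continuous setting.

### 5.1 Configurations

Fix an integer $\ell\ge16$ and let $C=\ell^{12}$. Take a complete $C$-ary tree with $h\le\ell$ levels and root $r$. We call its vertices *nodes* and its root-to-leaf paths *branches*. The depth of a node $u$ is $|u|$, with $|r|=0$. Order the nodes by depth-first preorder.

For $L>0$, consider the box
$$\Omega=\prod_u\,[0,\,L\,C^{|u|}]$$
with the uniform probability measure. Let $\sigma_u$ equal $-1$ when coordinate $u$ lies in the first half of its range, and $+1$ otherwise. We use the norm
$$N(y)=\max_{\text{branches }\pi}\ \sum_{u\in\pi}|y_u| .$$
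Its dual norm satisfies
$$N^*(\xi)=\max\Big\{|\xi_r|,\ \sum_{j=1}^CN^*(\xi^j)\Big\},\tag{1}$$
where $\xi^j$ is the restriction of $\xi$ to the subtree of the $j$th child of $r$.

A *configuration* consists of a Lipschitz *weight* $W:\Omega\to[0,1]$ and a Borel *colouring* $\chi_u:\Omega\to\{-1,+1\}$ for each node $u$, such that:

(i) $\chi_u$ does not depend on any coordinate after the last descendant of $u$;

(ii) $\chi_u$ is locally constant on the open set $\{W>0\}$.

Its *perimeter*, *deficiency* and *bias* are
$$\mathrm{Per}=L\cdot\mathbb E\,N^*(\nabla W),\qquad \delta=1-\mathbb EW,\qquad \mathrm{Bias}=\sum_uC^{-|u|}\,\mathbb E[\chi_u\sigma_u].$$
These quantities are unchanged when the box is rescaled. Note that $|\mathrm{Bias}|\le h$.

**Theorem 3** *Every configuration satisfies $\mathrm{Per}\ge\frac12\mathrm{Bias}-2\ell^7\delta-4h/\ell^2$.*

Let's see what is at stake. Cutting every coordinate at its midpoint costs a constant amount of perimeter per level. By (1), however, a slanted surface can cross all the coordinates on a branch for the price of one. The theorem says that the deadlines in (i) limit the overall saving to a constant factor, provided that the deficiency is small.

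The proof passes a new weight to each subtree of the root. These weights are designed to leave a part of $\nabla W$ unused, and we show that the unused part pays for the bias of the root.

### 5.2 Proof of the Inequality

We use induction on $h$, and we may assume that $L=1$. We will repeatedly use the fact that two Lipschitz functions have the same derivatives almost everywhere on any measurable set where they agree.

Split the weight according to the colour of the root, by setting $f^\pm=W\cdot\mathbf 1[\chi_r=\pm1]$. By (ii), any line segment between points of different colours contains a zero of $W$. So $f^+$ and $f^-$ are Lipschitz, and $\nabla f^\pm=\mathbf 1[\chi_r=\pm1]\,\nabla W$ almost everywhere.

Write $s$ for the root coordinate, and put
$$M(s)=\mathbb E[f^+-f^-\mid s],\qquad\delta(s)=1-\mathbb E[W\mid s].$$
Then
$$\mathbb E[\chi_r\sigma_r]-\delta\ \le\ \mathbb E[W\chi_r\sigma_r]\ =\ \int_0^{1/2}\big(M(s+\tfrac12)-M(s)\big)\,ds.\tag{2}$$
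If $h=1$ the right side is at most $\mathrm{Per}/2$, and the theorem follows.

So let $h\ge2$. We may assume that $\mathrm{Per}\le\ell$, as otherwise there is nothing to prove. Set
$$\eta=\ell^{-3},\qquad K=\ell^7.$$
Write a point of $\Omega$ as $(s,b)$ with $b=(b_1,\dots,b_C)$, where $b_j$ holds the coordinates of the $j$th subtree. Let $\nabla_j$ be the gradient in $b_j$. For $0\le j\le C$ define
$$p_j^\pm=\mathbb E[f^\pm\mid s,b_1,\dots,b_j],\qquad g_j=p_j^++p_j^- .$$
These are Lipschitz functions, obtained by integrating out $b_{j+1},\dots,b_C$.

**A stopping time.** Fix an interval $J=[s_0,s_1]\subseteq[0,1]$ of length $1/(2K)$. Until the last step of the proof, $s$ lies in $J$ and expectations are over $b$. Let
$$Y=1-W(s_0,b)+\int_J|\partial_sW(s,b)|\,ds.$$
Let $\tau$ be the least $j\in\{0,\dots,C\}$ with $\mathbb E[Y\mid b_1,\dots,b_j]>\eta$, and let $\tau=\infty$ if there is none. Observe that $\tau$ does not depend on $s$. Doob's maximal inequality gives
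$$\Pr[\tau<\infty]\le\mathbb EY/\eta.\tag{3}$$
Furthermore, by the definition of $Y$,
$$g_j(s)\ge1-\eta\quad\text{and}\quad|p_j^\pm(s)-p_j^\pm(s_0)|\le\eta\qquad\text{whenever }j<\tau.\tag{4}$$

**The weights for the subtrees.** For $1\le j\le C$, the event $\tau\ge j$ is determined by $b_1,\dots,b_{j-1}$. On this event define the thresholds
$$a_j^\pm=\big(p_{j-1}^\pm(s_0)-2\eta\big)_+,\qquad a_j=a_j^++a_j^-.$$
By (4), we have $1-5\eta\le a_j\le1-2\eta$. The weight for the $j$th subtree is
$$W_j=\frac{\min(p_j^+,a_j^+)+\min(p_j^-,a_j^-)+\min(g_j,a_j)}{2a_j}\ \in[0,1].$$
Almost everywhere we have $a_j\nabla_jW_j=\theta_j^+\nabla_jp_j^++\theta_j^-\nabla_jp_j^-$, where
$$\theta_j^\pm=\tfrac12\mathbf 1[p_j^\pm<a_j^\pm]+\tfrac12\mathbf 1[g_j<a_j].$$
Put $\theta_j^\pm=0$ when $\tau<j$. If $j<\tau$ then $g_j>a_j$, by (4). Thus $\theta_j^\pm$ can equal one only for $j=\tau$.

Let $\zeta^\pm$ be the indicator of the event that $1\le\tau\le C$ and $\theta_\tau^\pm=1$. Then $\theta_j^\pm\le(1+\zeta^\pm)/2$ for all $j$. So (1) gives, for each sign,
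$$N^*(\nabla f^\pm)\ \ge\ \sum_j\theta_j^\pm N^*(\nabla_jf^\pm)+\tfrac12(1-\zeta^\pm)\,|\partial_sf^\pm| .$$
Add the two inequalities and integrate. The coefficient $\theta_j^\pm$ is determined by $s,b_1,\dots,b_j$, and $\nabla_jp_j^\pm$ is the conditional expectation of $\nabla_jf^\pm$ given these variables. Hence, by Jensen's inequality,
$$\int_J\mathbb E\,N^*(\nabla W)\,ds\ \ge\ E_J+\tfrac12F_J,\tag{5}$$
where
$$E_J=\int_J\sum_j\mathbb E\big[\mathbf 1_{\tau\ge j}\,a_jN^*(\nabla_jW_j)\big]ds,\qquad F_J=\int_J\mathbb E\sum_\pm(1-\zeta^\pm)|\partial_sf^\pm|\,ds .$$

The term $E_J$ will pay for the subtrees, and the term $F_J$ for the root. Let $\mathrm{Bias}_j$ be the bias of the colourings in the $j$th subtree when $s,b_1,\dots,b_{j-1}$ are fixed. Let $\beta(s)=\frac1C\sum_j\mathbb E\,\mathrm{Bias}_j$. Then $|\beta(s)|\le\ell$, and $\int_0^1\beta(s)\,ds$ is the contribution of the non-root nodes to Bias.

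**Claim 1**
$$E_J\ \ge\ \frac12\int_J\beta(s)\,ds-\frac1{2K}\Big(\frac\ell2\big(5\eta+\Pr[\tau<\infty]\big)+\frac K{4\eta C}+\frac{4(h-1)}{\ell^2}\Big).$$

**Proof:** Fix $s,b_1,\dots,b_{j-1}$ with $\tau\ge j$. We first check that $W_j$ and the colourings of the $j$th subtree form a configuration in the variable $b_j$. Property (i) is inherited. If $W_j>0$ at $b_j$ then $g_j>0$, so $W>0$ for some choice of $b_{j+1},\dots,b_C$. The colourings are locally constant at that point. By (i), they do not depend on $b_{j+1},\dots,b_C$. This gives property (ii).

The root of the subtree has side length $C$. So, by induction,
$$C\cdot\mathbb E_{b_j}N^*(\nabla_jW_j)\ \ge\ \tfrac12\mathrm{Bias}_j-2K\delta_j-4(h-1)/\ell^2,$$
where $\delta_j=1-\mathbb E_{b_j}W_j$. Multiply by $\mathbf 1_{\tau\ge j}\,a_j/C$, take expectations and sum over $j$. For the first term on the right, we have
$$\mathbb E[\mathbf 1_{\tau\ge j}\,a_j\mathrm{Bias}_j]\ \ge\ \mathbb E\,\mathrm{Bias}_j-\ell\big(5\eta+\Pr[\tau<\infty]\big).$$
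For the second, note that $\min(g_j,a_j)\ge\sum_\pm\min(p_j^\pm,a_j^\pm)$. Using (4) and the inequality $(z-\eta)_+\le z^2/(4\eta)$, we get
$$a_j(1-W_j)\le\sum_\pm\big(a_j^\pm-p_j^\pm(s)\big)_+\le\sum_\pm\big(p_{j-1}^\pm(s)-p_j^\pm(s)-\eta\big)_+\le\sum_\pm\frac{\big(p_j^\pm(s)-p_{j-1}^\pm(s)\big)^2}{4\eta}.$$
For fixed $s$, the sequence $p_j^\pm(s)$ is a martingale with values in $[0,1]$. Its expected squared increments therefore sum to at most $\frac14$. Thus $\sum_j\mathbb E[\mathbf 1_{\tau\ge j}\,a_j\delta_j]\le1/(8\eta)$. Integrating over $J$ gives the claim. □

**Claim 2** $\ 2F_J\ge|M(s_1)-M(s_0)|-\delta(s_0)-\delta(s_1)$.

**Proof:** Reveal $b_1,b_2,\dots$ up to the stopping time $j=\min(\tau,C)$, and drop the subscript $j$. Now $p^\pm$, $g$ and $\zeta^\pm$ are functions of $s$ alone. We construct a Lipschitz function $D$ on $J$ such that
$$|D-(p^+-p^-)|\le1-g\quad\text{everywhere},\qquad|D'|\le2\sum_\pm(1-\zeta^\pm)|\partial_sp^\pm|\quad\text{almost everywhere}.\tag{6}$$

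If $\tau\in\{0,\infty\}$ then $\zeta^+=\zeta^-=0$, and we take $D=p^+-p^-$.

Otherwise the thresholds $a^\pm$ are constants. Consider the interval with centre $p^+-p^-$ and radius $(a-g)_+$. Let $D$ be its point nearest to $a^+-a^-$. Then $D$ is Lipschitz and satisfies the first part of (6). For the second part there are four cases.

| Case | $(\zeta^+,\zeta^-)$ | $D$ |
|---|---|---|
| $g\ge a$ | $(0,0)$ | $p^+-p^-$ |
| $g<a$ and $p^+\ge a^+$ | $(0,1)$ | $2p^+-a$ |
| $g<a$ and $p^-\ge a^-$ | $(1,0)$ | $a-2p^-$ |
| $p^+<a^+$ and $p^-<a^-$ | $(1,1)$ | $a^+-a^-$ |

In each case the bound on $D'$ holds.

By optional stopping and the first part of (6), we have $|\mathbb ED(s)-M(s)|\le\delta(s)$. By Jensen's inequality and the second part, we have $\mathbb E|D(s_1)-D(s_0)|\le2F_J$. The claim follows. □

**Summing over intervals.** Choose $t_0$ uniformly in $[0,\frac1{2K})$, and let $t_i=t_0+\frac i{2K}$ for $0\le i<2K$. Apply (5) to the $2K-1$ intervals $J=[t_i,t_{i+1}]$, sum, and average over $t_0$. Note that $\sum_i\delta(t_i)$ has average $2K\delta$.

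For $i<K$, we have $M(t_i+\frac12)-M(t_i)\le\sum_{i'}|M(t_{i'+1})-M(t_{i'})|$. So, by (2), this sum has average at least $2(\mathbb E[\chi_r\sigma_r]-\delta)$. By Claim 2, the terms $\frac12F_J$ therefore contribute at least
$$\tfrac12\mathbb E[\chi_r\sigma_r]-(K+\tfrac12)\delta.$$

Next consider the terms $E_J$. By (3) and the assumption $\mathrm{Per}\le\ell$, the sum of $\frac1{2K}\Pr[\tau<\infty]$ over the intervals has average at most $\delta/\eta+\ell/(2K\eta)$. The intervals cover all of $[0,1]$ except for length $\frac1{2K}$, which costs at most $\ell/(4K)$ in the integral of $\beta/2$. Applying Claim 1 and collecting terms, we obtain
$$\mathrm{Per}\ \ge\ \frac{\mathrm{Bias}}2-\Big(K+\frac12+\frac\ell{2\eta}\Big)\delta-\Big(\frac{5\ell\eta}2+\frac{\ell^2}{4K\eta}+\frac\ell{4K}+\frac K{4\eta C}\Big)-\frac{4(h-1)}{\ell^2}.$$
With $\eta=\ell^{-3}$, $K=\ell^7$ and $C=\ell^{12}$, the first bracket is at most $2\ell^7$ and the second is at most $4/\ell^2$. This completes the proof of Theorem 3. □

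## 6 The Lower Bound

We can now build the systems required by Lemma 2.

**Theorem 4** *Let $\ell\ge16$ and $\rho\ge1$ be integers, let $C=\ell^{12}$, and let $m$ be a positive multiple of $C^{2\ell}$. There is an $(\epsilon,\Lambda)$-system with at most $2^{5\ell m}$ demands, where*
$$\epsilon=\frac1{128\,\rho\,\ell^6}\qquad\text{and}\qquad\Lambda=\frac{m\rho\,\ell^8}{64}.$$

Here $\epsilon\Lambda$ is of order $\ell^2m$, whereas the logarithm of the number of demands is $O(\ell m)$. So we gain a factor $\ell$ over the bound for a single graph. The parameter $\rho$ serves only to make $\epsilon$ small enough for Lemma 2.

### 6.1 The Construction

Take the tree of Section 5 with $\ell$ levels. For each node $u$ let
$$n_u=m\,C^{-|u|},\qquad L_u=\rho\,\ell^8C^{|u|}.$$
Thus $n_u\ge32$, $\sum_un_u=\ell m$, and $n_uL_u=m\rho\ell^8$ for every $u$.

**The node gadgets.** Start with the hypercube $\{0,1\}^{n_u}$, whose vertices we call *corners*. Replace each edge $e$ by a path on $L_u$ new vertices, and assign the two ends of this path to the two corners of $e$. For each corner, join the path ends assigned to it in a clique. Call the resulting graph $X_u$, and let $\mathrm{dist}_u$ be its shortest path metric.

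For a vertex $x$ on the path of $e$, let $q(x)$ be the corner of $e$ with fewer ones. Write Ham for Hamming distance. A route from $x$ to $x'$ must traverse at least $\mathrm{Ham}(q(x),q(x'))-2$ of the paths completely. Hence
$$\mathrm{dist}_u(x,x')\ge L_u\big(\mathrm{Ham}(q(x),q(x'))-2\big).\tag{7}$$
Divide each path into *runs* of $\rho$ consecutive vertices.

**The vertices.** The *main vertices* form the set $V_0=\prod_uX_u$, and each has cost one. A *cell* is a product of runs, one for each node. Each main vertex has its own *tail*, a pendant path of $\rho$ further vertices, each of cost $1/\rho$. For each cell, we join the far ends of its tails in a clique. The total cost is $2|V_0|$; we will normalize it at the end.

**The graphs.** There is a graph $H_t$ for each leaf $t$. It contains all the tails and all the cell cliques. In addition, it joins distinct main vertices $v$ and $v'$ whenever
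$$\sum_{u\in\pi,\ u\le t}\mathrm{dist}_u(v_u,v'_u)\le3\ell\qquad\text{for every branch }\pi.$$
Here $u\le t$ refers to the preorder. So the coordinates after $t$ may change freely, and $H_t$ loses edges as $t$ increases.

**The demands.** Let $\pi_t$ be the branch ending at $t$, and set
$$\mathrm{far}_t(v,v')=\sum_{u\in\pi_t}\frac{\mathrm{Ham}(q(v_u),q(v'_u))}{n_u}.$$
This depends only on the cells of $v$ and $v'$. Whenever $\mathrm{far}_t\ge\ell/8$ for two cells, their cliques form a demand in the graph $H_t$. Listing the demands in decreasing order of $t$ gives the nesting required of a system.

Let's count the demands. The gadget $X_u$ has $2^{n_u-1}m\ell^8$ runs, and there are at most $C^\ell\le\sqrt m$ nodes. So the number of cells is at most $2^{\ell m}(m\ell^8)^{\sqrt m}\le2^{2\ell m}$. The number of demands is thus at most $C^\ell2^{4\ell m}\le2^{5\ell m}$.

### 6.2 Paths are Long

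**Claim 3** *Every path in $H_t$ joining the two cliques of a demand for $t$ has at least $\Lambda$ vertices.*

**Proof:** Take a shortest such path, with $n$ vertices. Map each tail vertex to the main vertex that it hangs from. We follow the image of the path using the distance $\sum_{u\in\pi_t}\mathrm{dist}_u$. By (7), the images of the two ends are at distance at least
$$m\rho\ell^8\Big(\frac\ell8-\frac{2\ell}{32}\Big)=\frac{m\rho\ell^9}{16}.$$
An edge between main vertices moves the image by at most $3\ell$. A tail edge does not move it. An edge of a cell clique moves it by at most $\ell\rho$. A shortest path neither starts with such a clique edge nor uses two in succession. So each of them is immediately preceded by an entire tail, and there are at most $n/\rho$ of them. The total movement is therefore at most $4\ell n$, and $n\ge m\rho\ell^8/64$. □

### 6.3 Cuts are Expensive

Let $Z$ be a cut, and write its cost as $\alpha|V_0|$. Our goal is to show that $\alpha\ge1/(64\rho\ell^6)$, so we may assume that $\rho\alpha\le1/32$. We will extract configurations of large average bias from $Z$ and then apply Theorem 3.

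A main vertex is *attached* if $Z$ contains neither it nor any vertex of its tail. At most an $\alpha$ fraction of the main vertices lie in $Z$, and at most a $\rho\alpha$ fraction are unattached.

For each component $\lambda$ of $H_t-Z$, choose a *representative* $v^\lambda\in V_0$. It is an attached vertex of $\lambda$ if there is one, and is arbitrary otherwise. Since $Z$ is a cut, every attached $v\in\lambda$ has $\mathrm{far}_t(v,v^\lambda)<\ell/8$.

For $u\in\pi_t$, define the *error* of an attached vertex $v\in\lambda$ to be $\mathrm{Ham}(q(v_u),q(v^\lambda_u))/n_u$. An unattached main vertex has error one. Let $\mathrm{err}(u,t)$ be the average error over $V_0$. Then
$$\sum_{u\in\pi_t}\mathrm{err}(u,t)\le\ell\,(\tfrac18+\rho\alpha).$$
For each node $u$, choose a leaf $t(u)$ in its subtree that minimizes $\mathrm{err}(u,t)$, and call the minimum $\mathrm{err}(u)$. A random branch contains $u$ with probability $C^{-|u|}$. Consequently,
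$$\sum_uC^{-|u|}\,\mathrm{err}(u)\le\ell\,(\tfrac18+\rho\alpha).\tag{8}$$

Next we show that small error forces the components to distinguish neighbouring edges of the hypercube. Fix $u$. For an edge $e$ of its hypercube and a component $\lambda$ of $H_{t(u)}-Z$, let
$$\mu_e(\lambda)=\Pr[\,v\in\lambda\mid v_u\text{ lies on the path of }e\,],$$
where $v$ is uniform in $V_0$. A *segment* of $X_u$ is an ordered pair $(e,e')$ of distinct hypercube edges with a common corner. Let $\Delta_u$ be the average of $\|\mu_e-\mu_{e'}\|_1$ over all segments.

**Claim 4** $\ \Delta_u\ge1-2\,\mathrm{err}(u)-2/n_u$.

**Proof:** For a corner $b$, let $\mu_b$ be the average of $\mu_e$ over the edges at $b$. By convexity, the average of $\|\mu_b-\mu_e\|_1$ over incident pairs $(b,e)$ is at most $\Delta_u$. Let $b^i$ be $b$ with its $i$th bit flipped. For uniform $b$ and $i$, the triangle inequality gives $\mathbb E\|\mu_b-\mu_{b^i}\|_1\le2\Delta_u$.

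On the other hand, writing $q^\lambda=q(v_u^\lambda)$, we have
$$\mathbb E\|\mu_b-\mu_{b^i}\|_1\ \ge\ \mathbb E\sum_\lambda\big(\mu_b(\lambda)-\mu_{b^i}(\lambda)\big)(-1)^{b_i+q_i^\lambda}\ =\ 2\,\mathbb E\sum_\lambda\mu_b(\lambda)\Big(1-\frac{2\,\mathrm{Ham}(b,q^\lambda)}{n_u}\Big).$$
To evaluate the last expectation, choose $v\in V_0$ uniformly and let $b$ be a random corner of the edge that carries $v_u$. Then $\mathrm{Ham}(b,q(v_u))\le1$. So an attached vertex with error $z$ contributes at least $1-2z-2/n_u$. Any other vertex contributes at least $-1$. The claim follows. □

Choose a segment for each node, independently and uniformly at random. The two paths of a segment $(e,e')$ concatenate to form a path on $2L_u$ vertices, with $e$ first. The product of these paths is a grid $\Pi\subseteq V_0$. Every hypercube edge lies in the same number of segments, so a random vertex of the random grid is uniform in $V_0$.

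Identify the vertices of $\Pi$ with the unit cubes of the box $\Omega=\prod_u[0,2L_u]$. This is the box of Section 5 with $h=\ell$ and $L=2\rho\ell^8$. Let $Q$ be the union of the closed cubes of the vertices in $\Pi\setminus Z$. Define
$$W(y)=\big(1-\mathrm{dist}_N(y,Q)/\ell\big)_+,$$
with $W=0$ if $Q$ is empty.

It remains to define the colourings. Let $(e,e')$ be the segment chosen for $u$, and let $t=t(u)$. Give a component $\lambda$ of $H_t-Z$ the colour $+1$ if $\mu_{e'}(\lambda)\ge\mu_e(\lambda)$, and $-1$ otherwise. Let $N_t$ be the seminorm obtained from $N$ by ignoring the coordinates after $t$. If $y$ is at $N_t$-distance less than $\ell$ from the cube of some $v\in\Pi\setminus Z$, let $\chi_u(y)$ be the colour of the component of $v$. Otherwise let $\chi_u(y)=+1$.

**Claim 5** *This defines a configuration. Averaged over the random grid, its deficiency is at most $\alpha$, its perimeter is at most $2\rho\ell^7\alpha$, and its bias is at least $\ell/4$.*

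**Proof:** Suppose that two distinct vertices $v,v'\in\Pi\setminus Z$ both qualify in the definition of $\chi_u(y)$. Every point of a unit cube is within $N$-distance $\ell/2$ of its centre. So the centres of their cubes are at $N_t$-distance less than $3\ell$. Thus $v$ and $v'$ are adjacent in $H_t$, and $\chi_u$ is well defined.

The colouring $\chi_u$ depends only on the coordinates up to $t(u)$, which is a descendant of $u$. This gives property (i). If $W(y)>0$ then some vertex qualifies at $y$, because $N_t\le N$. The same vertex qualifies in a neighbourhood of $y$. This gives property (ii).

The complement of $Q$ has average measure at most $\alpha$. On $Q$ we have $W=1$, and elsewhere $N^*(\nabla W)\le1/\ell$ almost everywhere. The bounds on the deficiency and the perimeter follow.

Finally, fix the segment $(e,e')$ of $u$ and average over the other segments. By the choice of colours, the contribution of $Q$ to $\mathbb E[\chi_u\sigma_u]$ is then exactly $\frac12\|\mu_e-\mu_{e'}\|_1$. So the overall average of $\mathbb E[\chi_u\sigma_u]$ is at least $\frac12\Delta_u-\alpha$. By Claim 4 and (8), the average bias is at least
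$$\ell\Big(\frac12-\frac18-\rho\alpha-\frac1{32}-\alpha\Big)\ \ge\ \frac\ell4.\qquad\square$$

**Proof of Theorem 4:** Apply Theorem 3 to each grid and take the average. By Claim 5,
$$2\rho\ell^7\alpha\ \ge\ \frac\ell8-2\ell^7\alpha-1 .$$
As $\ell\ge16$, this gives $4\rho\ell^7\alpha\ge\ell/16$, that is, $\alpha\ge1/(64\rho\ell^6)$. After dividing all costs by $2|V_0|$, every cut costs at least $\epsilon$. Claim 3 gives the bound on the paths. □

Putting the pieces together gives the main theorem.

**Proof of Theorem 2:** The upper bound and the algorithm were given in Section 3. For the lower bound, let $z=k/w$.

First take a path on $w$ vertices, each of cost $1/w$, with one demand between its ends. This is a $(1/w,w)$-system. By Lemma 2, we have $\gamma(k,w)\ge w/2$. This suffices when $z$ is bounded by an absolute constant.

So assume that $z$ is large, and set
$$\ell=\Big\lfloor\frac{\log\log z}{50\log\log\log z}\Big\rfloor\ \ge16.$$
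Then $C^{2\ell}=\ell^{24\ell}\le\sqrt{\log z}$. Let $m$ be the largest multiple of $C^{2\ell}$ with $5\ell m\le\log z$. Thus $\ell m=\Theta(\log z)$. Apply Theorem 4 with $\rho=w$. The system has at most $z$ demands, and $w\le1/\epsilon$. By Lemma 2,
$$\gamma(k,w)\ \ge\ \frac{w\epsilon\Lambda}2\ =\ \frac{w\,\ell^2m}{2^{14}}\ =\ \Omega\Big(w\,\frac{\log z\,\log\log z}{\log\log\log z}\Big).\qquad\square$$

We remark that for $w=1$ the system has at most $2^{2\ell m+1}\le k$ vertices. The causal graph built from it has $n=O(k^3)$ vertices. Hence the gap for width one is $\Omega(\log n\log\log n/\log\log\log n)$ even when measured against the size of the graph.
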